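# Optimal lower bounds from uniform shattering in statistical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step learning pays off when a learner restricted to labeled data does much worse than one that is first given a good representation. Fraser (2016) gave a general criterion for this. If a statistical model shatters $n\ge 2m$ sets $\gamma$-uniformly with margin $\alpha$, then its minimax risk from $m$ noisy examples is at least a constant times $(1/2+\alpha)^m\gamma^{m+1}$. We determine how much this shattering hypothesis really implies. The factor $\gamma^{m+1}$ is exactly right, but $(1/2+\alpha)^m$ can be replaced by a constant for all $m/n$ below an explicit threshold $\tau^*(\alpha)$. The threshold always exceeds $3/2$ and tends to infinity as the noise vanishes. It is sharp, since beyond it the best possible factor is exponentially small, and our bound becomes asymptotically exact as the threshold is approached. For $m\gg n\gg1$ we find the exact exponential rate. Finally, we replace $\gamma^{m+1}$ by $\gamma$ when unlabeled points carry boundedly much information, and obtain a sharp boundary in the numbers of labeled and unlabeled examples.

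## 1 Introduction

In the PAC framework of Valiant (1984), lower bounds come from shattering. If a concept class realizes every labeling of $n$ points, then a sample says nothing about the points it misses, and of order $n$ examples are needed (Ehrenfeucht et al., 1989). The corresponding bounds for noisy labels (Simon, 1996; Massart and Nédélec, 2006; Kontorovich and Pinelis, 2019) use noise arranged so that neighbouring distributions differ at one point only. These arguments keep the marginal fixed, so they apply equally to a learner who knows it.

To show that semi-supervised learning helps, one needs a bound that exploits ignorance of the marginal. Such bounds are known for particular models (Darnstädt et al., 2013; Globerson et al., 2017; Golovnev et al., 2019; Göpfert et al., 2019), and Dughmi and Pour (2026) study when a supervised learner can compete with one who knows the marginal. Fraser (2016) instead gave a criterion for an arbitrary statistical model $\mathcal P$. Theorem 3 of that paper states that $\gamma$-uniform $\alpha$-shattering of $n\ge(1+\epsilon)m$ sets forces the minimax risk to satisfy

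$$R(m)>\epsilon\, b\, c\,\gamma^{m+1}/8, \tag{1}$$

where $b$ depends on the loss, and $c=(1/2+\alpha)^m$ for noisy labels. This is compared with an upper bound of order $\sqrt{d\log m/m}$ for a learner given a representation that reduces the VC dimension to $d$. At a fixed noise level (1) decays exponentially, so the comparison gives no gap. Fraser announces that $c$ can be removed under a stronger definition of shattering.

The difficulty is that the original definition lets the noise on one set depend on the labels of all the others. Similarly, real values can encode the identity of a target (Bartlett et al., 1996), and stronger shattering notions are sometimes used to control such values (Jia et al., 2025). One classical argument survives: a label carries at most one bit (Kearns and Schapire, 1994; see also Gentile and Helmbold, 1998). Combined with Fraser's conditioning step, it gives $R(m)\ge b\gamma^{m+1}h^{-1}(1-m/n)$, where $h$ is the binary entropy. This is the strongest consequence of earlier work that we know for $m<n$, and it vanishes at $m=n$.

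In this paper we keep the original definition and look for the best bound that follows from it. We find that

1. the bound has order $\gamma^{m+1}$ for $m/n$ below an explicit threshold $\tau^*(\alpha)>3/2$, and is exponentially smaller above it;
2. the factor $\gamma^m$ is unavoidable in general, but disappears under a bound on the information in one unlabeled point, again up to a sharp threshold.

The second result covers learners with a finite unlabeled sample, the setting advocated by Göpfert et al. (2019).

Our approach is closest to *state amplification* (Kim et al., 2008). There, a sender who knows the state sequence of a memoryless channel can reveal $\min\{H(S),\max I(X,S;Y)\}$ bits of it per channel use. We treat the true labels as the state and the noise as the channel input, so that our threshold is the point where a maximum of this type reaches one bit. Our constructions use random coding and hybrid coding (Minero et al., 2015), and the large-sample analysis adapts the zero-rate argument of Shannon et al. (1967). Those techniques are not new. Our contribution is to bring them to bear on uniform shattering, solve the resulting optimization over all noise functions, and derive matching bounds on the risk.

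## 2 Setup

Let $\mathcal P$ be a class of distributions on $X\times\{0,1\}$. The target $f_p$ is either the more likely label (classification) or $E_p(y|x)$ (regression). Throughout, $\alpha\in(0,1/2)$ and $\beta:=1/2-\alpha$. Entropies and $\log$ are in base 2. The inverse $h^{-1}$ takes values in $[0,1/2]$ and is set to $0$ on negative numbers. We write $|e-e'|$ for Hamming distance and $\mathrm e$ for Euler's number.

**Definition 1** (Fraser, 2016). *Let $\gamma\in(0,1]$. The model $\mathcal P$ **$\alpha$-shatters** disjoint sets $S_1,\dots,S_n$ **$\gamma$-uniformly** if there are a probability measure $q$ on $X$ and distributions $p_e\in\mathcal P$, $e\in\{0,1\}^n$, such that*

1. *$q(S_i)\ge\gamma/n$ for each $i$;*
2. *each marginal $(p_e)_X$ is at least $q$ on all measurable subsets of $\bigcup_iS_i$;*
3. *the flip probability $\nu_e(x):=p_e(y\ne e_i\,|\,x)$ is less than $\beta$ for all $x\in S_i$.*

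**Remark 2** (Noise). *No relation is assumed between $\nu_e$ and $\nu_{e'}$. Labels observed in $S_1$ may therefore reveal something about $e_2$.*

### 2.1 Underlying structure

Put $q_i=q(\cdot|S_i)$ and $\bar q=\frac1n\sum_iq_i$. By conditions 1 and 2 there are probability measures $r_e$ with

$$(p_e)_X=\gamma\,\bar q+(1-\gamma)\,r_e. \tag{2}$$

Let $\bar p_e$ be the law of $(x,y)$ when $x\sim\bar q$ and $y\sim p_e(\cdot|x)$. We call $(\bar p_e)_e$ the *core* and $(r_e)_e$ the *remainder*.

More generally, a core is any family $(\bar p_e)_e$ with a common marginal giving mass $1/n$ to each of $n$ disjoint *cells*, and with flip probabilities $\nu_e\le\beta$. Allowing equality is harmless: multiplying every $\nu_e$ by $1-\varepsilon$ changes the law of $m$ examples by at most $m\varepsilon$ in total variation, and $\varepsilon$ may be arbitrarily small.

The *leakage* $\kappa$ is the mutual information $I(e;x)$ for uniform $e$ and $x\sim r_e$, with $\kappa=0$ if $\gamma=1$. Always $\kappa\le n$. If $\gamma<1$ and the marginals have densities at most $M$ with respect to one probability measure, then $\kappa\le\log(M/(1-\gamma))$.

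### 2.2 Learning rates

For a nonnegative loss $\ell$, let $\mathcal L(f,f_p)=\int\ell(f(x),f_p(x))\,dp_X(x)$. Let $b$ be a lower bound on $\ell(f(x),f_{p_e}(x))$ whenever $x\in S_i$ and $\mathbf 1[f(x)>1/2]\ne e_i$. Thus $b=1$ for classification with 0/1 loss, while for regression $b=\alpha$ with absolute loss and $b=\alpha^2$ with squared loss. The risks without and with knowledge of the marginal are

$$R(m)=\inf_A\sup_{p\in\mathcal P}\mathbb E\,\mathcal L(A(\bar z),f_p),\qquad Q(m)=\sup_{\mu}\inf_A\sup_{p:\,p_X=\mu}\mathbb E\,\mathcal L(A(\bar z),f_p),$$

where $\bar z\sim p^m$ and $\mu$ ranges over the marginals of $\mathcal P$. We write $R(m,u)$ when $A$ also receives $u$ independent unlabeled points. Learners may be randomized. Our lower bounds allow outputs outside $\{f_p\}$, while the learners we construct output members of this class.

The quantity that will replace $\epsilon c/8$ in (1) is the risk of the easiest core:

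$$c_\alpha(m,n):=\inf_{\text{cores}}\ \inf_{\hat e}\ \max_e\ \mathbb E_{\bar z\sim\bar p_e^{\,m}}\frac{|\hat e(\bar z)-e|}{n}.$$

To describe it, take a fair bit and make $k$ copies, each flipped independently with probability $s$. Let $G_k(s)$ be the joint entropy of the copies. For a random count $K$, define

$$\Psi[K]:=\min_{0\le s\le\beta}\Big\{1-\mathbb E\,G_K(s)+s\,\frac{h(\beta)}{\beta}\,\mathbb EK\Big\},\qquad \psi(\tau):=\Psi[\mathrm{Poisson}(\tau)]. \tag{3}$$

Appendix A shows that $\psi$ is continuous and strictly decreasing, with $\psi(0)=1$ and a unique zero $\tau^*=\tau^*(\alpha)$. It also shows that

$$\tau^*>3/2\ \text{ for every }\alpha,\qquad \tau^*\exp(\tau^*)\sim\frac{\mathrm e\ln2}{\beta}\ \text{ as }\beta\to0. \tag{4}$$

## 3 Main Result

We show that $c_\alpha(m,n)$ is the optimal factor in (1), and that its behaviour changes abruptly at $m=\tau^*n$. In asymptotic statements $\alpha$ is fixed, and constants in $\Omega(\cdot)$ may depend on the fixed parameters.

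**Theorem 3.** *If $\mathcal P$ $\alpha$-shatters $n$ sets $\gamma$-uniformly, then for every $m$*

$$R(m)\ \ge\ b\,\gamma^{m+1}\,c_\alpha(m,n). \tag{5}$$

*For 0/1 loss the right side equals the infimum of $R(m)$ over all such models. If $\gamma<1$, this remains true over those with $Q(m)=0$. Moreover:*

*(i) For all $m$ and $n$,*
$$c_\alpha(m,n)\ge\max\Big\{h^{-1}\big(\Psi[\mathrm{Bin}(m,1/n)]\big),\ \tfrac12(1-\beta)^m(1-1/n)^m\Big\}.$$
*For $m<n$ and every $\alpha$, $\ 1/20\le c_\alpha(m,n)\le1/2$.*

*(ii) If $n\to\infty$ and $m/n\to\tau<\tau^*$, then*
$$0<h^{-1}(\psi(\tau))\le\liminf c_\alpha(m,n)\le\limsup c_\alpha(m,n)\le C_\alpha(\tau)\,h^{-1}(\psi(\tau)),$$
*where $C_\alpha$ is bounded on $[0,\tau^*)$ and $C_\alpha(\tau)\to1$ as $\tau\uparrow\tau^*$.*

*(iii) If $n\to\infty$ and $m/n\to\tau\in(\tau^*,\infty)$, then $c_\alpha(m,n)\le2^{-\Omega(n)}$.*

*(iv) If $n\to\infty$ and $m/n\to\infty$, then $c_\alpha(m,n)^{1/m}\to\frac12\big(1+\sqrt{1/2+\alpha}\big)$.*

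In its simplest form the theorem says that $R(m)\ge b\gamma^{m+1}/20$ whenever $m<n$, whatever the noise. We use this form in the next section.

**Remark 4.** *For $\epsilon\le1$, the second term in (i) alone gives twice the noisy bound (1). For noise-free models, parts 1 and 2 below give the exact factor $\frac12(1-1/n)^m$. Comparing this with (iii) shows that noise can make a shattered model far easier to learn. The learner behind (iii) identifies $e$ exactly, so the threshold is the same for regression.*

*Proof.* We prove the reduction and the lower bounds of (i) and (ii) here, in four parts. The upper bounds in (ii) and (iii) are proved in Appendix B, and (iv) in Appendix C.

**1.** Given a learner $A$, draw independent points $x_i'\sim q_i$ and put $\hat e_i=\mathbf 1[A(\bar z)(x_i')>1/2]$. By (2) and the definition of $b$, for every $e$ and $\bar z$,

$$\mathbb E\big[\mathcal L(A(\bar z),f_{p_e})\,\big|\,\bar z\big]\ \ge\ b\gamma\ \mathbb E\big[\,|\hat e-e|/n\ \big|\,\bar z\big]. \tag{6}$$

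As in Fraser's proof, we now keep only samples from the shared part of the marginals. Since $p_e^m\ge\gamma^m\bar p_e^{\,m}$, integrating (6) gives (5).

Conversely, take any core and any estimator $\hat e$. Adjoin $2^n$ new points $*_e$, on all of which every concept is $0$, and let $p_e=\gamma\bar p_e+(1-\gamma)\delta_{(*_e,0)}$. This model shatters the cells $\gamma$-uniformly. Let the learner output $f_{p_e}$ if it sees $*_e$, and $f_{p_{\hat e}}$ if it sees no new point. Its 0/1 risk is exactly $\gamma^{m+1}\,\mathbb E_{\bar p_e^{\,m}}|\hat e-e|/n$. If $\gamma<1$, the marginal determines $e$, so $Q(m)=0$.

**2.** Guessing at random gives $c_\alpha\le1/2$. For a noise-free core and uniform $e$, a given cell is unvisited with probability $(1-1/n)^m$, and its bit is then independent of the sample. The risk is thus at least $\frac12(1-1/n)^m$, which is attained by copying the observed labels and guessing the rest. In general $\bar p_e$ is at least $1-\beta$ times its noise-free version. This gives the second term in (i).

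**3.** The next inequality will reduce arbitrary noise to a single parameter. Let $(B,\sigma)$ be any random element of $\{0,1\}\times[0,1/2]$. Given $(B,\sigma)$, let $y_1,\dots,y_k$ be independent, each differing from $B$ with probability $\sigma$. We claim that

$$H(y_1,\dots,y_k)\le G_k(s),\qquad s:=\mathbb E\sigma. \tag{7}$$

This is clear if $s=0$ or $k\le1$. Otherwise put

$$F(j)=-\log\frac{s^j(1-s)^{k-j}+s^{k-j}(1-s)^j}{2},\qquad\phi(\theta)=\mathbb E\,F(\mathrm{Bin}(k,\theta)).$$

A sum of exponentials is log-convex, so $F$ is concave. Writing $\Delta^2$ for the second forward difference, we get

$$\phi''(\theta)=k(k-1)\,\mathbb E\,\Delta^2F(\mathrm{Bin}(k-2,\theta))\le0.$$

Also $F(j)=F(k-j)$, so $\phi(\theta)=\phi(1-\theta)$. The weights $2^{-F(\sum_jy_j)}$ form a distribution on $\{0,1\}^k$ with entropy $G_k(s)=\phi(s)$. Entropy is at most cross-entropy, so Jensen's inequality gives

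$$H(y_1,\dots,y_k)\le\mathbb E\,F\Big(\sum_jy_j\Big)=\mathbb E\,\phi(\sigma)\le\phi(s).$$

This proves (7).

**4.** Let $e$ be uniform and let $\bar z=(\bar x,\bar y)$ be a sample from a core. We allow its size to be a bounded random variable independent of $e$. Let $K$ be the number of examples in a given cell, and put $s_i=\mathbb E_e\int\nu_e\,dq_i\in[0,\beta]$. Since $\bar x$ is independent of $e$,

$$I(e;\bar z)=H(\bar y|\bar x)-H(\bar y|\bar x,e).$$

Let $\bar\imath$ list the cells of the examples. Given $e$ and $\bar\imath$, the labels in cell $i$ are independent, and each differs from $e_i$ with probability $\int\nu_e\,dq_i$. Subadditivity over cells and (7) give

$$H(\bar y|\bar x)\le H(\bar y|\bar\imath)\le\sum_i\mathbb E\,G_K(s_i).$$

Concavity gives $h(\nu)\ge\nu\,h(\beta)/\beta$ on $[0,\beta]$, so

$$H(\bar y|\bar x,e)=\mathbb EK\sum_i\mathbb E_e\!\int h(\nu_e)\,dq_i\ \ge\ \frac{h(\beta)}\beta\,\mathbb EK\sum_is_i.$$

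Therefore

$$H(e|\bar z)=n-I(e;\bar z)\ge n\,\Psi[K]. \tag{8}$$

On the other hand, Fano's inequality in each coordinate shows that every estimator satisfies

$$H(e|\bar z)\le\sum_ih\big(\Pr[\hat e_i\ne e_i]\big)\le n\,h\big(\mathbb E|\hat e-e|/n\big). \tag{9}$$

Together, (8) and (9) give the first term in (i). The lower bound in (ii) follows because $\Psi[\mathrm{Bin}(m,1/n)]\to\psi(\tau)$ (Appendix A).

It remains to obtain the constant $1/20$. Two noisy copies of a bit disagree with probability $\theta=2s(1-s)$. Hence $G_k(s)\le1+(k-1)h(\theta)$ for $k\ge1$, and also $s\,h(\beta)/\beta\ge2s\ge\theta$. Write $\mu=\mathbb EK$, $\pi_0=\Pr[K=0]$ and $a=\mathbb E(K-1)_+=\mu-1+\pi_0$. Then

$$\Psi[K]\ge\pi_0-\max_\theta\{a\,h(\theta)-\mu\theta\}=\pi_0-a\log(1+2^{-\mu/a}), \tag{10}$$

where the last term is $0$ if $a=0$. For $K\sim\mathrm{Bin}(m,1/n)$ with $m<n$, we have $\mu\le1$ and

$$1/\mathrm e\le\pi_0\le\exp(-\mu)\le1-\mu+\mu/\mathrm e.$$

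Thus $a\le\mu/\mathrm e$, and $\Psi[K]\ge\big(1-\log(1+2^{-\mathrm e})\big)/\mathrm e>0.29>h(1/20)$. $\square$

In part 1 the factor $\gamma^m$ is attained because one point of the remainder reveals the whole distribution. When the leakage is small this cannot happen, and the same method gives a bound linear in $\gamma$.

**Theorem 5.** *If $\mathcal P$ $\alpha$-shatters $n$ sets $\gamma$-uniformly with leakage at most $\kappa$, then for all $m$ and $u$*

$$R(m,u)\ \ge\ b\gamma\;h^{-1}\Big(\Psi[\mathrm{Bin}(m,\gamma/n)]-(1-\gamma)\,\frac{m+\kappa(m+u)}{n}\Big). \tag{11}$$

*The range in which this bound is positive is asymptotically optimal. Fix $\gamma<1$ and $\kappa\ge0$. Let $n\to\infty$ with $m/n\to\tau\in(0,\infty)$ and $u/n\to\upsilon\in[0,\infty)$, and put $\Delta=(1-\gamma)(\tau+\kappa(\tau+\upsilon))$.*

- *If $\psi(\gamma\tau)>\Delta$, every sequence of such models has $\liminf R(m,u)\ge b\gamma\,h^{-1}(\psi(\gamma\tau)-\Delta)>0$.*
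- *If $\psi(\gamma\tau)<\Delta$, some sequence of such models has $R(m,u)\le2^{-\Omega(n)}$ for 0/1, absolute and squared loss.*

*Proof.* Let $e$ be uniform, and tell the learner which component of (2) produced each point. These flags are independent of $e$. Given the flags and $e$, the observations are independent, so their information about $e$ is subadditive.

By (8), the labeled core examples contribute at most $n(1-\Psi[\mathrm{Bin}(m,\gamma/n)])$ bits. Unlabeled core points contribute nothing. A remainder point contributes at most $\kappa$ bits, and its label at most one more. On average there are $(1-\gamma)m$ labeled and $(1-\gamma)u$ unlabeled remainder points. Now (9) and (6), applied to all the data, give (11). The first case follows by passing to the limit, and the second is proved in Appendix B. $\square$

## 4 Applications and conclusion

**Manifold learning with noise** Consider a noise-free model in which the concepts compatible with each marginal have VC dimension at most $d$. Suppose it shatters $n$ sets with $\gamma=1-1/(n+1)$. Fraser (2016, Section 4) describes such a model of polygonal curves, with $d=3$ and $n$ proportional to the number of segments.

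Now flip the labels with any probabilities below $\beta$, depending arbitrarily on the distribution and on the point. Definition 1 still holds, and $\gamma^{m+1}\ge1/\mathrm e$ for $m<n$. Given the marginal, empirical risk minimization has expected excess error at most $16\sqrt{(d\ln(m+1)+\ln8+1)/(2m)}$ (Devroye et al., 1996, Corollary 12.1). Excess error is at least $2\alpha$ times the probability of disagreeing with $f_p$. So for 0/1 loss and $1\le m<n$,

$$R(m)>\frac1{55},\qquad Q(m)\le\frac8\alpha\sqrt{\frac{d\ln(m+1)+\ln8+1}{2m}}.$$

The advantage of two-step learning therefore survives every such noise pattern.

**Unlearnable models** Suppose that for infinitely many $n$ the model $\alpha$-shatters $n$ sets $\gamma_n$-uniformly with leakage $\kappa_n$, where $\gamma_n\to\gamma>0$ and $(1-\gamma_n)\kappa_n=o(n)$. Since $G_k\le k$, we have $\Psi[K]\ge1-\mathbb EK$. Letting $n\to\infty$ in (11) gives

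$$R(m,u)\ge b\gamma/2\quad\text{for all }m,u.$$

This covers fixed $\gamma$ with densities bounded by $2^{o(n)}$. It also covers $\gamma_n\to1$ at any speed, because $\kappa_n\le n$. The corresponding Corollary 5 of Fraser (2016) asks that $\gamma_n^{\,n+1}$ stay bounded away from zero.

**Conclusion** Uniform shattering, as originally defined, forces risk of order $\gamma^{m+1}$ for up to $\tau^*(\alpha)n$ examples and no further. With bounded leakage it forces constant risk in an explicit and optimal region of labeled and unlabeled sample sizes. Our matching models are built to show what the hypothesis can imply, and natural models may be much harder. We have not found the exact limit of $c_\alpha$ at a fixed ratio $0<\tau<\tau^*$, or its exact exponent at a fixed ratio $\tau>\tau^*$.

## References

P. Bartlett, P. Long and R. Williamson. Fat-shattering and the learnability of real-valued functions. *J. Comput. Syst. Sci.* 52, 1996.

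M. Darnstädt, H. U. Simon and B. Szörényi. Unlabeled data does provably help. *STACS*, 2013.

L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

S. Dughmi and A. F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346, 2026.

A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. Comput.* 82, 1989.

M. Fraser. Multi-step learning and underlying structure in statistical models. *NIPS*, 2016.

C. Gentile and D. Helmbold. Improved lower bounds for learning from noisy examples: an information-theoretic approach. *COLT*, 1998.

A. Globerson, R. Livni and S. Shalev-Shwartz. Effective semisupervised learning on manifolds. *COLT*, 2017.

A. Golovnev, D. Pál and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.

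C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. When can unlabeled data improve the learning rate? *COLT*, 2019.

Z. Jia, Y. Polyanskiy and A. Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618, 2025.

M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *J. Comput. Syst. Sci.* 48, 1994.

Y.-H. Kim, A. Sutivong and T. Cover. State amplification. *IEEE Trans. Inform. Theory* 54, 2008.

A. Kontorovich and I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Ann. Statist.* 47, 2019.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.* 34, 2006.

P. Minero, S. H. Lim and Y.-H. Kim. A unified approach to hybrid coding. *IEEE Trans. Inform. Theory* 61, 2015.

C. Shannon, R. Gallager and E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, II. *Inform. Control* 10, 1967.

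H. U. Simon. General bounds on the number of examples needed for learning probabilistic concepts. *J. Comput. Syst. Sci.* 52, 1996.

L. Valiant. A theory of the learnable. *Commun. ACM* 27, 1984.

# Appendix

## A Comments regarding the threshold

Let $H_k(s)\in[0,1]$ be the conditional entropy of the fair bit given its $k$ noisy copies, and let $g(s)=h(s)-s\,h(\beta)/\beta$. Since $G_k(s)+H_k(s)=1+k\,h(s)$,

$$\Psi[K]=\min_{0\le s\le\beta}\{\mathbb E\,H_K(s)-g(s)\,\mathbb EK\}.$$

Hence $\Psi$ is continuous under simultaneous convergence in total variation and of the means. In particular $\psi$ is continuous, and $\Psi[\mathrm{Bin}(m,\gamma/n)]\to\psi(\gamma\tau)$ when $n\to\infty$ and $m/n\to\tau$.

On $[0,\beta]$ we have $g\ge0$. Also $H_k(s)$ is nonincreasing in $k$, with $H_1(s)<H_0(s)=1$. For Poisson $K$ the expression being minimized is therefore strictly decreasing in $\tau$. As the minimum is attained, $\psi$ is strictly decreasing too.

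The concave function $g$ vanishes at $0$ and $\beta$. Its maximum is attained between them and equals $g^*=\log(1+2^{-h(\beta)/\beta})$. Applying the standard inequality $h(\theta)\le2\sqrt{\theta(1-\theta)}$ to the posterior of the bit gives $H_k(s)\le z^k$, where $z=2\sqrt{\beta(1-\beta)}$. Thus

$$\exp(-\tau)-\tau g^*\le\psi(\tau)\le\exp(-(1-z)\tau)-\tau g^*.$$

So $\psi$ has a unique zero $\tau^*$, and

$$1\le g^*\tau^*\exp(\tau^*)\le\exp(z\tau^*).$$

As $\beta\to0$, we have $2^{-h(\beta)/\beta}=\beta(1-\beta)^{(1-\beta)/\beta}\sim\beta/\mathrm e$, so $g^*\sim\beta/(\mathrm e\ln2)$. The right inequality then gives $\tau^*=O(\log(1/\beta))$, whence $z\tau^*\to0$. This proves the second claim of (4).

For the first claim, apply (10) with $\mu=3/2$, $\pi_0=\exp(-3/2)$ and $a=\pi_0+1/2$. It gives $\psi(3/2)>0.2231-0.2223>0$.

## B The matching models in detail

**The core.** Fix $\tau_0>0$ and $\delta\in[0,1)$. Let $s$ attain the minimum defining $\psi(\tau_0)$, and put $\lambda=s/\beta$ and $k=\lfloor\delta n\rfloor$.

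For large $n$ there is a set $\mathcal V\subset\{0,1\}^n$ such that every $e$ has between $1$ and $6n$ members of $\mathcal V$ at distance exactly $k$. If $\delta=0$, take the whole cube. Otherwise include each point independently with probability $n/\binom nk$. Each count is then binomial with mean $n$, so by the Chernoff and union bounds the construction fails with probability at most $2^n(\exp(-n)+2^{-6n})<1$. For each $e$ fix some $v(e)\in\mathcal V$ at distance $k$.

A point of the core is $x=(i,w)$. The cell $i$ is uniform in $\{1,\dots,n\}$, and $w=(w_v)_{v\in\mathcal V}$ consists of independent Bernoulli($\lambda$) *switches*. Set

$$\nu_e(i,w)=\beta\,w_{v(e)}.$$

We analyze a sample of size $M\sim\mathrm{Poisson}(\tau_0n)$. If $m/n\to\tau>\tau_0$, the learner can extract such a sample from its $m$ examples, except with probability $2^{-\Omega(n)}$.

**Scores.** For $v\in\mathcal V$, let $D_v=(\bar\imath,\bar y,\bar w_v)$ list the cell, the label and the $v$-th switch of each example. We define three kinds of law on such lists.

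- $P_e$ is the law of $D_{v(e)}$ under $\bar p_e$. It does not depend on the choice of $v(e)$.
- $P_v^\circ$ is the average of $P_e$ over all $e$ at distance $k$ from $v$.
- Under $P_*$, the pair $(\bar\imath,\bar y)$ has the same law as under $2^{-n}\sum_eP_e$, and the switches are fresh Bernoulli($\lambda$) variables.

The *score* of $v$ is $\Lambda_v=P_v^\circ(D_v)/P_*(D_v)$. Fix the true $e$. All estimates below are uniform in $e$.

**Wrong candidates.** If $v\ne v(e)$, then given $(\bar\imath,\bar y)$ the switches $\bar w_v$ are independent Bernoulli($\lambda$) variables. Hence

$$\mathbb E[\Lambda_v\,|\,\bar\imath,\bar y]=P_v^\circ(\bar\imath,\bar y)/P_*(\bar\imath,\bar y).$$

By the choice of $\mathcal V$, we have $\sum_{v\in\mathcal V}P_v^\circ\le6n\binom nk^{-1}\sum_{e'}P_{e'}$. Therefore

$$\mathbb E\sum_{v\ne v(e)}\Lambda_v\le6n\,2^n\binom nk^{-1}=2^{n(1-h(\delta))+o(n)}. \tag{12}$$

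**The true candidate.** Let $v=v(e)$. Permuting cells and flipping labels within cells preserves $P_*$ and acts transitively on pairs of vectors at distance $k$. So $\Lambda_v$ has the same law under $P_e$ as under $P_v^\circ$.

Let $\tilde P_v$ be the mixture of the $P_{e'}$ in which $e'$ arises from $v$ by independent flips of probability $\delta$. Exactly $k$ flips occur with probability $2^{-o(n)}$, so $P_v^\circ\le2^{o(n)}\tilde P_v$.

Because $M$ is Poisson, $\log(\tilde P_v/P_*)$ is under $\tilde P_v$ a sum of $n$ independent copies of a one-cell log-likelihood ratio $L$. To compute its mean $J$, consider a single cell. Let $V$ be a fair bit, and let the true bit $B$ differ from $V$ with probability $\delta$. Let $W$ and $Y$ be the switches and labels of the cell's $K\sim\mathrm{Poisson}(\tau_0)$ examples. Then

$$J=I(V,W;Y|K)=I(B,W;Y|K)-I(B;Y|V,W,K).$$

The first term on the right is $\mathbb E\,G_K(s)-\tau_0\lambda h(\beta)=1-\psi(\tau_0)$. The second is $h(\delta)-\eta$, where $\eta:=H(B|V,W,Y,K)$. So

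$$J=1-h(\delta)+\eta-\psi(\tau_0).$$

Fix $\varepsilon>0$. Since $\mathbb E\,2^{-L}\le1$, Chernoff's bound shows that $\tilde P_v/P_*<2^{n(J-\varepsilon)}$ has probability $2^{-\Omega(n)}$ under $\tilde P_v$, and hence also under $P_v^\circ$. The event $P_v^\circ<2^{-\varepsilon n}\tilde P_v$ has $P_v^\circ$-probability at most $2^{-\varepsilon n}$. Thus

$$\Pr\big[\Lambda_{v(e)}<2^{n(J-2\varepsilon)}\big]\le2^{-\Omega(n)}. \tag{13}$$

By (12), (13) and Markov's inequality, *if $\eta>\psi(\tau_0)$, then $v(e)$ has the strictly highest score except with probability $2^{-\Omega(n)}$.*

**Proof of Theorem 3(iii).** Take $\tau_0\in(\tau^*,\tau)$ and $\delta=0$. Then $v(e)=e$ and $\eta=0>\psi(\tau_0)$, so maximizing the score recovers $e$. $\square$

**Proof of the upper bound in Theorem 3(ii).** Let $\Gamma=(1-2\beta)\log\frac{1-\beta}\beta$, the relative entropy between Bernoulli($1-\beta$) and Bernoulli($\beta$). Put $a_\alpha=\tau^*(\log\mathrm e+\Gamma)$. We show that, for $0<\tau<\tau^*$ and $\xi>0$,

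$$\xi\big(\log(1/\xi)-a_\alpha\big)>\psi(\tau)\quad\Longrightarrow\quad\limsup c_\alpha(m,n)\le\xi. \tag{14}$$

Choose $\tau_0<\tau$ so close to $\tau$ that the hypothesis also holds with $\psi(\tau_0)$. Call an example *clean* if its switch $w_{v(e)}$ is $0$. A cell has no clean example with probability $\pi=\exp(-(1-\lambda)\tau_0)$. The hypothesis forces $\xi<2^{-a_\alpha}\le\pi$, so we may take $\delta=\xi/\pi$.

Suppose a cell has $j$ examples and none is clean. Comparing with the law of its labels when $B=V$ shows that, given $V$, they carry at most $\delta j\Gamma$ bits about $B$. The number of examples that are not clean has mean $\lambda\tau_0$ and is independent of the number that are. Hence

$$\eta\ge\pi\big(h(\delta)-\delta\lambda\tau_0\Gamma\big)\ge\xi\big(\log(\pi/\xi)-\tau^*\Gamma\big)\ge\xi\big(\log(1/\xi)-a_\alpha\big)>\psi(\tau_0).$$

So, except with probability $2^{-\Omega(n)}$, the learner finds $v(e)$ and thereby knows which examples are clean. In cell $i$ it outputs a clean label if there is one, and $v(e)_i$ otherwise. The expected fraction of errors is at most $\pi k/n+2^{-\Omega(n)}\le\xi+o(1)$. This proves (14).

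As $\psi\downarrow0$ we have $h^{-1}(\psi)\sim\psi/\log(1/\psi)$. For any fixed $\varepsilon>0$, the value $\xi=(1+\varepsilon)h^{-1}(\psi(\tau))$ therefore satisfies the hypothesis of (14) once $\tau$ is close enough to $\tau^*$. This gives $C_\alpha(\tau)\to1$. Away from $\tau^*$, the quantity $h^{-1}(\psi(\tau))$ is bounded below and $c_\alpha\le1/2$, so $C_\alpha$ is bounded. $\square$

**Proof of the second case of Theorem 5.** Use the core above with $\delta=0$ and with $\tau_0<\gamma\tau$ chosen so that $\psi(\tau_0)<\Delta$. Fix an integer $l>\kappa$.

A remainder point lies outside the cells and consists of a table and a tag. The table has an independent uniform entry $(T_v,T_v')\in\{0,1\}^l\times\{0,1\}$ for each $v\in\{0,1\}^n$. Under $r_e$ the tag equals $T_e$ with probability $\kappa/l$ and is blank otherwise. The label is $T_e'$. The table and the event of a blank are independent of $e$, so the leakage is at most $\kappa$.

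Call $v$ *consistent* if its table entries match all non-blank tags and all observed remainder labels. The true $e$ is consistent. Let $N$ be the total number of bits in these tags and labels. Given $N$, each $v\ne e$ is consistent with probability $2^{-N}$. Since $\mathbb EN/n\to\Delta$, Hoeffding's inequality gives $N\ge n(\Delta-\varepsilon)$ except with probability $2^{-\Omega(n)}$.

View the labeled core examples as the start of an infinite i.i.d. sequence, and compute the scores from its first $M$ terms. These terms are all observed except with probability $2^{-\Omega(n)}$, and the scores are independent of the remainder data. By (12),

$$\mathbb E\sum_{v\ne e}\Lambda_v\,\mathbf 1\big[v\text{ consistent},\ N\ge n(\Delta-\varepsilon)\big]\le2^{n(1-\Delta+\varepsilon)+o(n)}.$$

By (13), $\Lambda_e\ge2^{n(1-\psi(\tau_0)-2\varepsilon)}$ except with probability $2^{-\Omega(n)}$. Take $3\varepsilon<\Delta-\psi(\tau_0)$. By Markov's inequality, the consistent candidate of highest score is $e$ except with probability $2^{-\Omega(n)}$. The learner outputs the corresponding target. $\square$

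## C The large-sample regime

We prove Theorem 3(iv). Write $\zeta=(1+\sqrt{1-\beta})/2$.

**Upper bound.** Use the core of Appendix B with $v(e)=e$, but now with $\lambda=1/2$. For a fair bit $w$, put $a_0=\mathbb E\sqrt{1-\beta w}$ and $a_1=\mathbb E\sqrt{\beta w}$.

Let $e\ne e'$, so that $w_e$ and $w_{e'}$ are independent. Conditionally on cell $i$, the affinity $\int\sqrt{d\bar p_e\,d\bar p_{e'}}$ equals $a_0^2+a_1^2=\zeta$ if $e_i=e_i'$, and $2a_0a_1\le\zeta$ otherwise. So $e'$ is at least as likely as the true $e$ with probability at most $\zeta^m$. Maximum likelihood and a union bound give $c_\alpha(m,n)\le2^n\zeta^m$.

**Lower bound.** Take any core. Append to $x$ an independent uniform $\omega\in[0,1]$, and flip the label with probability $\beta\,\mathbf 1[\omega<\nu_e(x)/\beta]$. Discarding $\omega$ returns the original core, so this change can only help the learner. We may thus assume that each $\nu_e$ is $\beta$ times the indicator of a set. Let $N_1,\dots,N_n$ be these sets for the $n$ unit vectors.

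Put $l=\lfloor\sqrt n\rfloor$. By pigeonhole, some $l$ of the sets have measures within $1/l$ of each other. Any point lies in the symmetric difference of at most $l^2/4$ of their $\binom l2$ pairs. So some pair $N_i,N_j$ has symmetric difference of measure at most $l/(2(l-1))$.

Conditionally on $x\notin S_i\cup S_j$, each of $N_i\setminus N_j$ and $N_j\setminus N_i$ then has probability at most

$$\rho:=\frac{1}{1-2/n}\Big(\frac l{4(l-1)}+\frac1{2l}\Big)=\frac14+o(1).$$

Take $n$ large enough that $\rho\le1/2$.

With probability $(1-2/n)^m$ the sample avoids $S_i\cup S_j$, and both unit vectors then prescribe the label $0$ at every sample point. Let $M_1$ and $M_2$ count the points in the two set differences. The two label laws agree at all other points. On these $M_1+M_2$ points they give the all-zero outcome probabilities $(1-\beta)^{M_1}$ and $(1-\beta)^{M_2}$. Their overlap, meaning one minus their total variation distance, is thus at least $(1-\beta)^{\max(M_1,M_2)}$.

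The expectation of this quantity only decreases if we raise both probabilities to $\rho$. Given $M_1+M_2$, the difference $M_1-M_2$ is then a sum of at most $m$ independent fair signs, so its mean absolute value is at most $\sqrt m$. Write $\max(M_1,M_2)=\frac12(M_1+M_2)+\frac12|M_1-M_2|$. Jensen's inequality and $1-\beta\ge1/2$ give

$$\mathbb E(1-\beta)^{\max(M_1,M_2)}\ge2^{-\sqrt m/2}\Big(1-2\rho\big(1-\sqrt{1-\beta}\big)\Big)^m=2^{-\sqrt m/2}(\zeta-o(1))^m.$$

The two unit vectors differ in coordinate $i$. Under one of them, any estimator therefore errs in that coordinate with probability at least half the overlap of the two sample laws. Hence

$$c_\alpha(m,n)\ge\frac1{2n}\,2^{-\sqrt m/2}\,(1-2/n)^m\,(\zeta-o(1))^m,$$

where the $o(1)$ term does not depend on $m$ or on the core. Taking $m$-th roots of the two bounds proves (iv). $\square$
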